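\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cNH}{c_{\mathrm{NH}}}

\begin{document}

\title{A Proof without Determinants of Differential Privacy for Discrete-Time Survival Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A survival regression model fitted to medical records can be published privately by adding a random linear term to its objective function. Nguy\^{e}n and Hui proposed this for discrete-time models, and their main theorem states that the resulting algorithm is $\epsilon$-differentially private. Their proof, like the shorter arguments now available, bounds a ratio of Jacobian determinants. In this work, we give a proof that uses no matrices. Adding one logistic term to the objective slides the noise vectors along parallel lines, so the privacy bound follows from a one-dimensional inequality and Cavalieri's principle. We obtain the theorem with its published constants under a condition that holds for the model used by Nguy\^{e}n and Hui. After one constant is corrected, we obtain it for every baseline hazard basis. We also show that the uncorrected statement is false when the number of spline knots is large.
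\end{abstract}

\maketitle

\section{Introduction}

Survival analysis is concerned with the time until an event, such as the death of a patient. A discrete-time regression model describes how the risk of the event in each time interval depends on explanatory variables. Since the fitted parameters may reveal information about individual patients, one would like to release them with differential privacy.

Nguy\^{e}n and Hui \cite{NH} adapted the two perturbation approaches of Chaudhuri et al.\ \cite{CMS} to this problem. Their Extended Output Perturbation adds noise to the fitted parameters, and their Extended Objective Perturbation adds a random linear term to the objective. We regard the privacy guarantee of the second as their main theorem. Its difficulty is that changing a record has two effects. It moves the noise vector that produces a given output, and it changes the volume of the set of noise vectors that produce a given set of outputs. In \cite{NH}, the first effect is bounded by an analysis of four cases. The second is bounded through Hessians, Jacobians and a determinant inequality of Seiler and Simon.

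In this work, we write the loss of a patient as a linear function plus terms of the form $\log(1+\exp\ip{z}{f})$. This bounds the first effect without any cases. For the second, we observe that the gradient of such a term is always a multiple of $z$. Adding the term therefore keeps each noise vector on its line parallel to $z$, and it is enough to compare lengths on that line.

The main contributions are the following:
\begin{itemize}
\item We give a self-contained privacy proof for Extended Objective Perturbation (Lemmas~\ref{lem:grad} and~\ref{lem:vol}, Theorem~\ref{thm:obj}). It uses strong convexity and Fubini's theorem, and it applies to every basis for the baseline hazard. The guarantee for Extended Output Perturbation is obtained along the way.
\item We deduce the main theorem of \cite{NH}, with its published constants, whenever a parameter $\rho$ of the basis is at most $2$ (Corollary~\ref{cor:NH}). This includes the three-knot spline used in \cite{NH}, for every data set, time grid, regularization parameter and privacy budget. If one square root is deleted from the algorithm, the theorem holds with no condition on the basis.
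\item We show that the published statement is false when $\rho>4$, which happens for sufficiently many knots (Theorem~\ref{thm:lower}). It therefore cannot be proved without a condition or a correction. For $2<\rho\le4$ we do not decide it, and prove only a privacy level of $(\rho+2)\epsilon/4$.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and recalls the definitions. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:pert} contains the privacy proofs. Section~\ref{sec:knots} gives the counterexample, on which those proofs do not depend. Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

Objective perturbation is due to Chaudhuri and Monteleoni \cite{CM}. Chaudhuri et al.\ \cite{CMS} gave the standard analysis, which factors the privacy ratio into a ratio of noise densities and a ratio of Jacobian determinants. It was refined by Kifer et al.\ \cite{KST} and Redberg et al.\ \cite{RKW}. Neel et al.\ \cite{NRVW} dispense with smoothness, but for modified mechanisms that do not include the one studied here.

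The shortest earlier route that we know to Theorem~\ref{thm:obj} combines two devices. Redberg and Wang \cite{RW} split the Hessian of a loss into rank-one matrices and apply the matrix determinant lemma to each in turn. Watkins and Arora \cite{WA} compare both Hessians with the Hessian of the shared records, which saves a factor of two over \cite{CMS}. This route needs the change-of-variables theorem for diffeomorphisms, the rank-one decomposition, the determinant lemma and a spectral bound on the inverse Hessian.

We keep from these works the separation of noise density from volume, the addition of one term at a time, and the comparison with the shared records. The determinant route would also yield our constant. What we add is Lemma~\ref{lem:vol}, whose one-dimensional proof replaces all four of the tools just listed, and the proof of Lemma~\ref{lem:grad} without cases.

\subsection{Differential Privacy}

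\begin{definition}[Neighboring data sets]
Two data sets of size $n$ are neighbors if one is obtained from the other by replacing a single record.
\end{definition}

\begin{definition}[Differential privacy \cite{DMNS}]
A randomized algorithm $\mathcal A$ is $\epsilon$-differentially private if
\[
\Pr[\mathcal A(\D)\in S]\le\exp(\epsilon)\Pr[\mathcal A(\D')\in S]
\]
for all neighbors $\D,\D'$ and all Borel sets $S$.
\end{definition}

The algorithms below have continuous output densities, so this agrees with the pointwise definition in \cite{NH}.

\subsection{Discrete-time Survival Analysis}

Time is normalized to $[0,1]$ and cut into $q$ intervals. Interval $s$ is represented by a time $\tau_s\in[0,1]$, for example $\tau_s=s/q$. A record is a triple $d=(x,\delta,t)$. Here $x\in\R^p$ holds the explanatory variables and satisfies $\|x\|\le1$ in the Euclidean norm. The index $t\in\{1,\dots,q\}$ is the last interval observed, and $\delta$ is $1$ for a failure and $0$ for censoring.

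\section{Discrete-Time Regression Model}
\label{sec:model}

\subsection{Generalized Linear Models}

Fix public vectors $A_1,\dots,A_q\in\R^e$, which encode the baseline hazard. For a record $d$, put $z_s=(A_s,x)\in\R^m$, where $m=e+p$. Let
\[
\phi(u)=\log(1+\exp u).
\]
The sigmoid $\phi'$ takes values in $[0,1]$, is nondecreasing, and is $\frac14$-Lipschitz. Under the logit link, a parameter $f\in\R^m$ assigns the hazard $\phi'(\ip{z_s}{f})$ to interval $s$. We use the constants
\[
r_s=\sqrt{\|A_s\|^2+1},\qquad
L=\sum_{s=1}^q\sqrt{\|A_s\|^2+4}+2\max_s r_s,\qquad
\rho=\frac{\sum_s r_s^2}{\sum_s r_s}.
\]
Then $\|z_s\|\le r_s$ and $1\le\rho\le\max_s r_s$. The number $L$ equals the sensitivity constant of \cite{NH}.

\subsection{Baseline Hazard Effect}
\label{sec:spline}

Our privacy proofs allow arbitrary vectors $A_s$. In \cite{NH} they come from a natural cubic spline with $e\ge2$ knots $k_j=(j-1)/(e-1)$. That is, $A_s=B(\tau_s)$, where
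\[
B(\tau)=\bigl(1,\ \tau,\ \psi_1(\tau)-\psi_{e-1}(\tau),\ \dots,\ \psi_{e-2}(\tau)-\psi_{e-1}(\tau)\bigr),
\qquad
\psi_j(\tau)=\frac{(\tau-k_j)_+^3}{1-k_j}.
\]
For $\tau\in[0,1]$, the derivative $\psi_j'(\tau)=3(\tau-k_j)_+\cdot\frac{(\tau-k_j)_+}{1-k_j}$ is nonincreasing in $j$. Each coordinate of $B$ is therefore nonnegative and nondecreasing, so $\|A_s\|\le\|B(1)\|$. For $e=2,3,4$, the values of $\|B(1)\|^2$ are $2$, $41/16$ and $235/81$, all less than $3$. Hence $\rho\le2$ whenever $e\le4$. All experiments in \cite{NH} use $e=3$.

\subsection{Maximum Likelihood Estimation}

The negative log-likelihood of a record is
\begin{equation}\label{eq:loss}
\ell(f;d)=\sum_{s=1}^{t}\phi(\ip{z_s}{f})-\delta\ip{z_t}{f}.
\end{equation}
This is the usual Bernoulli form of the likelihood \cite{Allison}. It equals the loss in \cite{NH} because $\phi(-u)=\phi(u)-u$. For a data set $\D=(d_1,\dots,d_n)$ and $\lambda>0$, the regularized objective is
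\[
F_\D(f)=\sum_{i=1}^n\ell(f;d_i)+\frac\lambda2\|f\|^2 .
\]

This function is continuously differentiable and $\lambda$-strongly convex. Every such function $F$ satisfies
\begin{equation}\label{eq:sc}
\lambda\|g-f\|^2\le\ip{\nabla F(g)-\nabla F(f)}{g-f},
\qquad\text{and hence}\qquad
\lambda\|g-f\|\le\|\nabla F(g)-\nabla F(f)\|.
\end{equation}
The map $\nabla F$ is onto, since $F-\ip{b}{\cdot}$ has a minimizer for every $b$. By \eqref{eq:sc}, it is a homeomorphism of $\R^m$.

\section{Perturbation Approaches}
\label{sec:pert}

Both algorithms are those of \cite{NH}, with the objective multiplied by $n$. As in the analysis there, minimization is taken to be exact.

\subsection{Extended Output Perturbation}

\subsubsection{Algorithm}
Algorithm~\ref{alg:out} fits the model and then adds noise.

\begin{algorithm}[ht]
\caption{Extended Output Perturbation \cite{NH}}
\label{alg:out}
\begin{algorithmic}[1]
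\REQUIRE Data set $\D$, budget $\epsilon>0$, regularization parameter $\Lambda>0$
\STATE $\lambda\gets n\Lambda$
\STATE Draw $b$ with density proportional to $\exp(-\epsilon\lambda\|b\|/L)$
\STATE Output $b+\arg\min_f F_\D(f)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy Guarantee}
We first reprove the gradient bound of \cite{NH}, which both algorithms need.

\begin{lem}\label{lem:grad}
If $\D$ and $\D'$ are neighbors, then $\|\nabla F_\D(f)-\nabla F_{\D'}(f)\|\le L$ for all $f$.
\end{lem}

\begin{proof}
By \eqref{eq:loss}, $\nabla\ell(f;d)=\sum_{s=1}^q w_sz_s-\delta z_t$ with all $w_s\in[0,1]$, where $w_s=0$ for $s>t$. Mark the quantities of the replacement record with primes. Then
\[
\nabla F_\D(f)-\nabla F_{\D'}(f)
=\sum_{s=1}^q\bigl((w_s-w'_s)A_s,\ w_sx-w'_sx'\bigr)-\delta z_t+\delta'z'_{t'} .
\]
The $s$th summand has norm at most $\sqrt{\|A_s\|^2+4}$, and each of the last two terms has norm at most $\max_s r_s$.
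\end{proof}

\begin{thm}
For every choice of $A_1,\dots,A_q$, Algorithm~\ref{alg:out} satisfies $\epsilon$-differential privacy.
\end{thm}

\begin{proof}
We follow \cite{CMS}. Let $f$ and $g$ minimize $F_\D$ and $F_{\D'}$. Since $\nabla F_\D(f)=0=\nabla F_{\D'}(g)$, inequality \eqref{eq:sc} and Lemma~\ref{lem:grad} give
$\lambda\|g-f\|\le\|\nabla F_\D(g)-\nabla F_{\D'}(g)\|\le L$.
A shift of length at most $L/\lambda$ changes the noise density by a factor of at most $\exp(\epsilon)$.
\end{proof}

\subsection{Extended Objective Perturbation}

\subsubsection{Algorithm}
Algorithm~\ref{alg:obj} sets aside a part $c(\lambda)$ of the budget to pay for the change of volume. We call $c$ the \emph{charge}. It is a continuous function, independent of the records, which decreases to $0$. The published charge and the charge that our proof requires are, respectively,
\[
\cNH(\lambda)=2\sum_{s=1}^q\log\Bigl(1+\frac{r_s}{4\lambda}\Bigr)
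\qquad\text{and}\qquad
\kappa(\lambda)=\sum_{s=1}^q\log\Bigl(1+\frac{r_s^2}{4\lambda}\Bigr).
\]
With $c=\cNH$, this is exactly Algorithm~2 of \cite{NH}, where $\lambda$ is written $n(\Lambda+\Delta)$.

\begin{algorithm}[ht]
\caption{Extended Objective Perturbation \cite{NH}, with charge $c$}
\label{alg:obj}
\begin{algorithmic}[1]
\REQUIRE Data set $\D$, budget $\epsilon>0$, regularization parameter $\Lambda>0$
\STATE Let $\lambda$ be the least number with $\lambda\ge n\Lambda$ and $c(\lambda)\le\epsilon/2$
\STATE $\epsilon'\gets\epsilon-c(\lambda)$
\STATE Draw $b$ with density $\nu(b)\propto\exp(-\epsilon'\|b\|/L)$
\STATE Output $f_\D=\arg\min_f\ \bigl(F_\D(f)+\ip{b}{f}\bigr)$
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy Guarantee}
The output lies in a Borel set $S$ exactly when $-b\in\nabla F_\D(S)$. We therefore consider the volume
\[
\mu_F(S)=\vol\bigl(\nabla F(S)\bigr).
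\]
Thus $\mu_F$ is the image of Lebesgue measure under $(\nabla F)^{-1}$. It is known as the Monge--Amp\`ere measure of $F$, but we need only its definition. Adding a linear function to $F$ translates $\nabla F(S)$ and leaves $\mu_F$ unchanged. The next lemma describes the effect of adding a logistic term.

\begin{lem}\label{lem:vol}
Let $F$ be continuously differentiable and $\lambda$-strongly convex, and let $G(f)=F(f)+\phi(\ip{z}{f})$. Then
\[
\mu_F\le\mu_G\le K\mu_F,\qquad\text{where } K=1+\frac{\|z\|^2}{4\lambda}.
\]
\end{lem}

\begin{proof}
We may assume $z\ne0$. The homeomorphism $T=\nabla G\circ(\nabla F)^{-1}$ carries $\nabla F(S)$ onto $\nabla G(S)$. It sends $b=\nabla F(f)$ to $b+\phi'(\ip{z}{f})z$, so it maps each line parallel to $z$ to itself.

Take two points $b=\nabla F(f)$ and $b+az=\nabla F(g)$ on such a line, with $a>0$. The two inequalities in \eqref{eq:sc} give
\[
0\le\ip{z}{g-f}\le a\|z\|^2/\lambda .
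\]
Since $\phi'$ is nondecreasing and $\frac14$-Lipschitz, it follows that $T(b+az)-T(b)=\tilde a z$ with
\[
\tilde a=a+\phi'(\ip{z}{g})-\phi'(\ip{z}{f})\in[a,Ka].
\]
On each of these lines, $T$ thus multiplies all distances by a factor between $1$ and $K$. Covering by intervals shows that it does the same to the length of any Borel set. Integrating over the lines (Fubini's theorem) gives the claim.
\end{proof}

\begin{thm}\label{thm:obj}
For every choice of $A_1,\dots,A_q$, Algorithm~\ref{alg:obj} satisfies $(\epsilon'+\kappa(\lambda))$-differential privacy. In particular, it satisfies $\epsilon$-differential privacy for any charge $c\ge\kappa$.
\end{thm}

\begin{proof}
Let $\D,\D'$ be neighbors, and let $F_0$ be the sum of the regularizer and the $n-1$ losses that they share. By \eqref{eq:loss}, each of $F_\D$ and $F_{\D'}$ arises from $F_0$ by adding a linear function and, for each $s$, at most one term $\phi(\ip{z}{\cdot})$ with $\|z\|\le r_s$. All partial sums are $\lambda$-strongly convex, so Lemma~\ref{lem:vol} applies to each term. Writing $\kappa=\kappa(\lambda)$, we get
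\[
\mu_{F_\D}\le\exp(\kappa)\,\mu_{F_0}\le\exp(\kappa)\,\mu_{F_{\D'}} .
\]
Lemma~\ref{lem:grad} gives $\nu(\nabla F_\D)\le\exp(\epsilon')\,\nu(\nabla F_{\D'})$ at every point. Since $\nu$ is even,
\begin{align*}
\Pr[f_\D\in S]
&=\int_{\nabla F_\D(S)}\nu(b)\,db
=\int_S\nu(\nabla F_\D)\,d\mu_{F_\D}\\
&\le\exp(\epsilon'+\kappa)\int_S\nu(\nabla F_{\D'})\,d\mu_{F_{\D'}}
=\exp(\epsilon'+\kappa)\Pr[f_{\D'}\in S].\qedhere
\end{align*}
\end{proof}

Replacing $r_s=\sqrt{\|A_s\|^2+1}$ by $r_s^2$ in the published charge gives $c=2\kappa$. So deleting that square root makes the theorem of \cite{NH} true for every basis, and the factor $2$ may then be dropped as well. For the algorithm as published, it remains to compare $\kappa$ with $\cNH$.

\begin{cor}\label{cor:NH}
With the published charge $\cNH$, Algorithm~\ref{alg:obj} satisfies $\epsilon$-differential privacy if $\rho\le2$, and in particular for the spline basis with $e\le4$. If $\rho>2$, it satisfies $\frac{\rho+2}{4}\epsilon$-differential privacy.
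\end{cor}

\begin{proof}
Put $u=1/(4\lambda)$. By Bernoulli's inequality and $\log y\le y-1$,
\[
\log\frac{1+ur_s^2}{(1+ur_s)^\rho}
\le\log\frac{1+ur_s^2}{1+\rho ur_s}
\le\frac{ur_s(r_s-\rho)}{1+\rho ur_s}
\le\frac{ur_s(r_s-\rho)}{1+\rho^2u},
\]
where the last step holds for either sign of $r_s-\rho$. The right-hand sides sum to zero, so $\kappa\le\frac\rho2\cNH$. Hence $\epsilon'+\kappa(\lambda)\le\epsilon+(\frac\rho2-1)\cNH(\lambda)$. Both claims now follow from Theorem~\ref{thm:obj} and $0\le\cNH(\lambda)\le\epsilon/2$.
\end{proof}

\section{Effect of the Number of Knots}
\label{sec:knots}

The proof in \cite{NH} bounds the nonzero eigenvalue of $z_sz_s^{\top}$ by $\|z_s\|$, whereas that eigenvalue is $\|z_s\|^2$. This is the origin of the square root in $\cNH$. Corollary~\ref{cor:NH} shows that the spare factor $2$ absorbs the error when $\rho\le2$. We now show that the error affects the statement itself when $\rho$ is large. Only this counterexample uses determinants.

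\begin{thm}\label{thm:lower}
Fix $n,p,q\ge1$, $\Lambda>0$ and a spline basis as in Section~\ref{sec:spline}. Let $\eta(\epsilon)$ be the least $\eta$ for which Algorithm~\ref{alg:obj}, with charge $\cNH$ and budget $\epsilon$, is $\eta$-differentially private. Then
\[
\liminf_{\epsilon\to0}\frac{\eta(\epsilon)}{\epsilon}\ge\frac\rho4 .
\]
Moreover, $\rho\to\infty$ as $e\to\infty$ on any fixed grid with some $\tau_s>0$. Hence, for every sufficiently large $e$, the algorithm fails to be $\epsilon$-differentially private for all sufficiently small $\epsilon$.
\end{thm}

\begin{proof}
Let $\D'$ consist of $n$ copies of the censored record $(0,0,q)$. Obtain $\D$ by replacing one copy with $(v,0,q)$, where $\|v\|=1$. Put $z_s=(A_s,v)$ and $u=1/(4\lambda)$. By the change-of-variables formula, the output on $\D$ has density $\nu(\nabla F_\D)\det\nabla^2F_\D$, and likewise for $\D'$. These densities are positive and continuous, so their ratio is at most $\exp(\eta(\epsilon))$ everywhere.

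We evaluate the ratio at $f_M=((-M,0,\dots,0),Mv)$. The first coordinate of $A_s$ is $1$, so $\ip{z_s}{f_M}=0$ and $\ip{(A_s,0)}{f_M}=-M$. As $M\to\infty$,
\begin{align*}
\nabla F_{\D'}(f_M)&=\lambda f_M+o(1), &
\nabla^2F_{\D'}(f_M)&\to\lambda I,\\
\nabla F_{\D}(f_M)&=\lambda f_M+\tfrac12\textstyle\sum_s z_s+o(1), &
\nabla^2F_{\D}(f_M)&\to\lambda I+\tfrac14\textstyle\sum_s z_sz_s^\top .
\end{align*}
The fixed vector $\sum_s z_s$ is orthogonal to $f_M$, and $\|f_M\|\to\infty$. The norms of the two gradients therefore differ by $o(1)$, and the ratio of the $\nu$ factors tends to $1$. Since $\det(I+P)\ge1+\operatorname{tr}P$ for positive semidefinite $P$,
\[
\eta(\epsilon)\ge\log\det\Bigl(I+u\sum_s z_sz_s^\top\Bigr)\ge\log\Bigl(1+u\sum_s r_s^2\Bigr).
\]
For small $\epsilon$, Line~1 of the algorithm gives $\epsilon=2\cNH(\lambda)=4\sum_s\log(1+ur_s)$, and $u\to0$ as $\epsilon\to0$. Dividing by $\epsilon$ proves the first claim.

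For the second claim, fix $\tau_s>0$ and let $e\ge4$. At least $(e-1)\tau_s/2$ indices $j\le e-2$ satisfy $k_j\le\tau_s/2$. For each of them,
\[
\psi_j(\tau_s)-\psi_{e-1}(\tau_s)\ge\tau_s^3/8-(e-1)^{-2}.
\]
Thus $r_s\to\infty$ as $e\to\infty$, and $\rho\ge\frac1q\max_s r_s\to\infty$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have proved the privacy of objective perturbation for discrete-time survival regression by comparing lengths along parallel lines. The proof confirms the published guarantee for the model used in \cite{NH}, and the charge $\kappa$ extends it to every basis. With the published charge and $\rho>2$, the true privacy level lies between $(\rho/4-o(1))\epsilon$ and $(\rho+2)\epsilon/4$ as $\epsilon\to0$. Lemma~\ref{lem:vol} uses only that $\phi'$ is nondecreasing and Lipschitz. With $\frac14$ replaced by the appropriate constant, it therefore also covers losses that are not twice differentiable, such as the Huber loss.

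\end{document}
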